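# Preferences Single-Peaked on a Tree: Optimal Sample Complexity of Tree Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that votes are drawn independently and uniformly from the rankings that are single-peaked on an unknown tree with $m$ vertices. Sliwinski and Elkind showed that $4m\ln m+2m\ln\frac1\delta$ votes identify the tree with probability $1-\delta$. We give a polynomial-time algorithm whose sample size adapts to the tree. For $\delta\le 1/m$ it is optimal on every tree up to a constant factor, and for stars, paths and complete binary trees it needs only $O(\log\frac m\delta)$ votes. The same algorithm is optimal in the worst case up to an additive $O(m)$: for fixed $\delta$, we prove that $m\ln m-m\ln\ln m+O(m)$ votes are necessary and sufficient.

## 1 Introduction

Collective decisions become easier when preferences have structure. The classic example is single-peakedness on a line [Black, 1948], which Demange [1982] extended to trees. A profile that is single-peaked on a tree has a weak Condorcet winner, and some hard committee selection problems become tractable if the tree is simple enough [Peters and Elkind, 2016]. It is therefore useful to learn the tree from a sample of the voters.

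Trick [1989] showed how to find a tree consistent with a profile, and Peters and Elkind [2016] described all such trees. Sliwinski and Elkind [2019] asked how many uniformly random votes are needed to find the true one. Certainty may take exponentially many votes. However, their main result (Theorem 10) is that
$$4m\ln m+2m\ln\tfrac1\delta$$
votes suffice if we accept error probability $\delta$. To our knowledge, this is still the best bound for trees, and no matching lower bound is known. Their experiments suggest that many trees are far easier than the bound indicates.

Smaller bounds are known in related models. If the tree is promised to be a path, the sample size can be independent of $m$ [Kraiczy and Elkind, 2022]. A tree can also be learned from $O(\log m)$ epidemic cascades with observed infection times [Abrahao *et al.*, 2013]. Neither result covers the present problem.

**Our contribution.** We associate with each tree $T$ a number $H(T)\in[2,m]$. It is the reciprocal of the smallest total variation distance by which moving one end of one edge changes the vote distribution. We give one polynomial-time algorithm, which sees only the votes, and prove two kinds of guarantees for it.

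- *Every tree.* The algorithm needs at most $(H(T)+O(1))\ln\frac{m^2}{\delta}$ votes (Theorem 7), and it can decide by itself when to stop sampling (Corollary 8). Any algorithm that is reliable on $T$ and on the trees one move away needs $(H(T)-1)\ln\frac1{2\delta}$ votes (Theorem 9). Stars, paths and complete binary trees have $H(T)=O(1)$, so for them the dependence on $m$ improves exponentially.
- *Worst case.* On all trees, $(m+2)\ln\frac{32m}\delta$ votes suffice, which improves the earlier bound for every $m\ge6$. More precisely, let $\Lambda=\ln\frac m\delta$. For $\delta\le\frac13$ and $\Lambda\le\sqrt m$, the optimal sample size is
$$m\big(\Lambda-\ln\Lambda+O(1)\big),$$
and our algorithm attains it (Theorems 13 and 14).

We keep Trick's method of attaching candidates one at a time, and Sliwinski and Elkind's idea of choosing the possible parent with the lowest score. We replace their Borda score with an exact conditional likelihood, and analyse it by a new tail bound for sampled votes.

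## 2 Preliminaries

Let $C$ be a set of $m\ge3$ candidates. A *vote* $v$ is a ranking of $C$. We write $v[k]$ for its $k$-th candidate, call $v[1]$ its *peak*, and write $x>_vy$ if $x$ is ranked above $y$. A vote is *single-peaked* on a tree $T$ on $C$ if each of its prefixes is connected in $T$. Let $U(T)$ be the set of these votes and $\mathcal U(T)$ the uniform distribution on it. Unless stated otherwise, probabilities refer to $v\sim\mathcal U(T)$. All implied constants are absolute, and $x_+=\max\{x,0\}$.

The *mass* of $X\subseteq C$ is $r(X)=\Pr(v[1]\in X)$. For single vertices this is the normalised rumor centrality of Shah and Zaman [2011]. A *branch at $x$* is a component of $T-x$. We use the following description of $\mathcal U(T)$.

**Lemma 1** (Sliwinski and Elkind [2019], Lemmas 3 and 4).

*(a) If deleting the edge $xy$ leaves components $T_x\ni x$ and $T_y\ni y$, then $r(x)/r(y)=|T_x|/|T_y|$.*

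*(b) Fix $v[1],\dots,v[i]$ and root $T$ at $v[1]$. Call an unranked vertex available if its parent has been ranked. An available vertex whose subtree has $z$ vertices is ranked next with probability $z/(m-i)$.*

**Neighbours.** Let $cp$ be an edge of $T$, let $S$ be the component of $c$ in $T-cp$, and let $f\notin S\cup\{p\}$. We call $T'=T-cp+cf$ the *neighbour* of $T$ given by $(c,p,f)$. Every tree has $(m-1)(m-2)$ neighbours.

Whenever a neighbour is fixed, we use the following notation.

- $s=|S|$ and $T_0=T-S$.
- $A$ is the set of vertices of $T_0$ whose path to $f$ contains $p$, and $B$ is the set of those whose path to $p$ contains $f$. Their sizes $a$ and $b$ satisfy $a+b+s\le m$.
- $N=|U(T)|$, $N'=|U(T')|$ and $I=|U(T)\cap U(T')|$.
- $q=1-I/N$ and $q'=1-I/N'$.

The setting is symmetric under exchanging $(T,p,A)$ with $(T',f,B)$. The total variation distance between $\mathcal U(T)$ and $\mathcal U(T')$ is
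$$D=D(T,T')=1-\frac{I}{\max\{N,N'\}}=\max\{q,q'\}.$$
The *hardness* $H(T)$ is the maximum of $1/D(T,T')$ over all neighbours $T'$ of $T$.

## 3 Sampled Votes

This section establishes three facts about $\mathcal U(T)$. They concern the location of the peak, the gap between two candidates, and the effect of moving a subtree.

**Locating the peak.** A branch can be heavy only if it contains a large share of the vertices.

**Lemma 2.** *Let $X$ be a branch at $x$ with $z$ vertices, and let $y\in X$ be adjacent to $x$. Then*
$$(m-2z)\,r(X)\le z\,r(x)=(m-z)\,r(y).$$
*In particular, $r(X)\le\frac12$ if $z\le m/3$.*

*Proof.* The equality is Lemma 1(a). The inequality is trivial for $z\ge m/2$. For smaller $z$, induction applied to the branches at $y$ inside $X$ gives
$$r(X)\le r(y)\Big(1+\frac z{m-2z}\Big)=\frac{(m-z)r(y)}{m-2z}.$$
If $z\le m/3$, we obtain $r(X)\le r(x)\le1-r(X)$. □

**The gap between two candidates.** We use the standard device of exponential clocks. Let $\xi_2,\dots,\xi_m$ be independent rate-one exponential variables, independent of $v$. Put
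$$t(v[1])=0,\qquad t(v[i])=t(v[i-1])+\frac{\xi_i}{m-i+1}.$$
Condition on the peak and root $T$ there. By Lemma 1(b) and memorylessness, the differences $t(z)-t(\mathrm{parent}(z))$ are independent exponential variables, and the rate for $z$ is the size of its subtree.

Fix distinct vertices $p,f$, joined by the path $p=x_0,x_1,\dots,x_d=f$, and put $Z=t(p)-t(f)$. Let $a_i$ and $b_i=m-a_i$ be the sizes of the $p$-side and the $f$-side of the edge $x_{i-1}x_i$. Let $x_J$ be the vertex of the path closest to the peak. Then $Z$ is distributed as $Z_J$, where
$$Z_j=\sum_{i\le j}\frac{E_i}{a_i}-\sum_{i>j}\frac{E_i}{b_i}\tag{1}$$
and the $E_i$ are independent rate-one exponential variables, independent of $J$. Note that $Z_j$ increases with $j$.

The next lemma says that if $Z$ is usually small, then it has an exponential tail on the same scale.

**Lemma 3.** *If $\Pr(|Z|>L)\le10^{-3}$, then $b_d\ge1/(72L)$ and $\mathbb E\,e^{Z/(8640L)}\le4$.*

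*Proof.* Put $\ell=1/(72L)$ and $\theta=\ell/120$. Let $\mu_j$ and $\sigma_j$ be the mean and standard deviation of $Z_j$. Let $j_-$ be the smallest index with $\Pr(J\le j_-)\ge\frac14$, and $j_+$ the largest with $\Pr(J\ge j_+)\ge\frac14$. Then
$$\Pr(j_-\le J\le j_+)>\tfrac12.\tag{2}$$

*Step 1: consequences of the hypothesis.* The variable $Y=\pm(Z_j-\mu_j)$ is a linear combination of independent centred exponentials, so $\mathbb EY^4\le9\sigma_j^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma_j/3$. By Cauchy–Schwarz,
$$\sigma_j/6\le\mathbb EY_+\le\sigma_j/12+\sigma_j\Pr(Y>\sigma_j/12)^{1/2},$$
so $\Pr(Y>\sigma_j/12)\ge\frac1{144}$. On the other hand, monotonicity of $Z_j$ shows that $\Pr(Z_{j_+}>L)$ and $\Pr(Z_{j_-}<-L)$ are at most $\frac1{250}$. Hence
$$-L+\sigma_{j_-}/12\le\mu_{j_-}\le\mu_{j_+}\le L-\sigma_{j_+}/12.\tag{3}$$
Thus $1/m\le\sigma_{j_\pm}\le24L$, and $m\ge3\ell$. Since $\mu_j-\mu_{j-1}=1/a_j+1/b_j\ge4/m$, we also have $j_+-j_-\le Lm/2$.

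For $i\le j_+$ we have $a_i\ge1/\sigma_{j_+}\ge\ell$. For $i>j_+$, the $p$-side of edge $i$ has mass above $\frac34$, so $a_i>m/3\ge\ell$ by Lemma 2. Symmetrically, $b_i\ge\ell$ for all $i$. This proves the first claim.

*Step 2: the edges soon become unbalanced.* Put $k=\lceil6m/\ell\rceil\le7m/\ell$ and $\beta=m/(4k)\in[\ell/28,\ell/24]$. The indices $i$ with $a_i-b_i<\beta$ form an initial segment $1,\dots,h$, possibly with $h=0$. We claim that $h<j_++k$.

Suppose not. Then $d\ge k>Lm$, so $\mu_0\le-d/m<-L$, and (3) gives $j_-\ge1$. For $i\le h$,
$$\frac{r(x_i)}{r(x_{i-1})}=\frac{b_i}{a_i}\ge1-\frac{2\beta}m=1-\frac1{2k}.$$
So for $j\le j_+$, each of $x_{j+1},\dots,x_{j+k}$ has mass at least $r(x_j)/2$. Therefore $r(x_j)\le2/k$.

Now take a branch at $x_j$ that avoids the path, where $j_-\le j\le j_+$. Its size satisfies $z\le a_h-a_1\le(m+\beta)/2-\ell$, so $m-2z\ge\ell$. By Lemma 2 its mass is at most $2z/(k\ell)$. These branches are disjoint, and hence
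$$\Pr(j_-\le J\le j_+)\le\frac2k\Big(\frac{Lm}2+1+\frac m\ell\Big)\le\frac13\Big(\frac1{144}+\frac13+1\Big)<\frac12.$$
This contradicts (2).

*Step 3: the exponential moment.* Put
$$M_j=\mathbb Ee^{\theta Z_j}=\prod_{i\le j}\frac{a_i}{a_i-\theta}\prod_{i>j}\frac{b_i}{b_i+\theta}.$$
Since $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$, we have $\ln M_{j_+}\le\theta L+(24\theta L)^2<0.001$. For $j_+<i\le h$, both $a_i$ and $b_i$ are at least $m/3$, so $M_i/M_{i-1}\le e^{9\theta/m}$. By Step 2 and monotonicity, $M_h\le e^{0.001+63/120}<2$.

For $j>h$, Lemma 2 gives $(a_j-b_j)\Pr(J\ge j)\le a_jr(x_j)\le a_j\Pr(J=j)$. Also, $M_j-M_{j-1}=M_j\,\theta m/(a_j(b_j+\theta))$. Therefore
$$\Pr(J\ge j)(M_j-M_{j-1})\le\theta\Big(\frac1{b_j}+\frac2{a_j-b_j}\Big)\Pr(J=j)M_j\le\frac{57}{120}\Pr(J=j)M_j.$$
Summing over $j>h$ yields
$$\mathbb EM_J\le M_h+\sum_{j>h}\Pr(J\ge j)(M_j-M_{j-1})\le2+\tfrac12\mathbb EM_J.$$
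So $\mathbb Ee^{\theta Z}=\mathbb EM_J\le4$. □

**Moving a subtree.** Let $S$ be a tree with $s<m$ vertices, rooted at $c$. Write $s_z$ for the size of the subtree of $z$, and $[c,y]$ for the vertex set of the path from $c$ to $y$. Define
$$\psi=\sum_{y\in S}\ \prod_{z\in[c,y]}\frac{s_z}{m-s_z},\qquad
w_S(k)=\begin{cases}(1+\psi)\binom{m-1}s&k=1,\\[2pt]\binom{m-k}s&2\le k\le m-s.\end{cases}$$
These weights are positive and strictly decreasing in $k$. For a vote $v$, let $u$ be its restriction to $C\setminus S$, and let $k_x=k_x(v)$ be the position of $x$ in $u$. For the neighbour given by $(c,p,f)$, put
$$R=R(v)=w_S(k_f)/w_S(k_p).$$

**Lemma 4.** *A vote $v\in U(T)$ lies in $U(T')$ if and only if $f>_vc$. Moreover,*
$$\Pr(f>_vc\mid u)=\min\{1,R\}\qquad\text{and}\qquad\mathbb ER=N'/N.$$

*Proof.* Join $S$ to $T_0$ by an edge $cx$. A connected set meeting both parts must contain $c$ and $x$. So $v$ is single-peaked on the resulting tree exactly when its restrictions are single-peaked on $S$ and on $T_0$, and one of the following holds:

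1. $v[1]\notin S$, the highest member of $S$ is $c$, and $x>_vc$;
2. $v[1]\in S$, $u[1]=x$, and $c>_vx$.

Comparing $x=p$ with $x=f$ proves the first claim.

Let $e$ be the number of single-peaked rankings of $S$ with peak $c$. A ranking $u\in U(T_0)$ has $e\binom{m-k_x}s$ extensions of type 1. It has extensions of type 2 only if $k_x=1$, and their number then depends on neither $u$ nor $x$.

To find this number, take $x=p$ and sum over all $u$ with $u[1]=p$. The extensions of type 1 are then the votes with peak $p$, and those of type 2 are the votes with peak in $S$. By Lemma 1(a), $r(S)/r(p)=\psi$. Hence every $u$ has exactly $e\,w_S(k_x)$ extensions.

It follows that $\Pr(u)=e\,w_S(k_p)/N$, which gives $\mathbb ER=N'/N$. If $k_f<k_p$, all extensions in $U(T)$ rank $f$ above $c$. If $k_f>k_p$, exactly $e\,w_S(k_f)$ of them do. □

## 4 Tree Identification

**Intuition.** Root the tree at the peak of the first vote, and read that vote from the bottom. When we reach a candidate $c$, all its descendants have been attached, so its subtree $S$ is known. If the parent of $c$ is $x$, each vote is one of $e\,w_S(k_x)$ equally likely extensions of its restriction to $C\setminus S$. We therefore choose the possible parent for which the product of these numbers is smallest.

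**Algorithm 1** Identify $T$ from votes $v_1,\dots,v_n$

1. Let $F$ be the graph on $C$ with no edges.
2. For $c=v_1[m],v_1[m-1],\dots,v_1[2]$:
   - Let $S$ be the component of $c$ in $F$, rooted at $c$.
   - Let $P$ consist of all $x\notin S$ such that, for every $i$, we have $x>_{v_i}c$ if $v_i[1]\notin S$, and $k_x(v_i)=1$ if $v_i[1]\in S$. If $P$ is empty, fail.
   - Add to $F$ the edge $cx$, for an $x\in P$ that minimises $W(x)=\prod_iw_S(k_x(v_i))$.
3. Return $F$.

All numbers involved are rationals with $O(nm\log m)$ bits, so the algorithm runs in polynomial time.

### 4.1 Identification of a Given Tree

**Analysis of the algorithm.** For each neighbour $T'$, Lemma 4 gives $q=\mathbb E(1-R)_+$. Define
$$\tilde q=\mathbb E(1-1/R)_+,\qquad\gamma=\gamma(T,T')=\max\{q,\tilde q\}.$$
Since $R$ never equals 1, we have $\gamma>0$.

**Lemma 5.** *Given $n$ independent votes from $\mathcal U(T)$, Algorithm 1 errs with probability at most $\sum_{T'}e^{-n\gamma(T,T')}$, where $T'$ ranges over the neighbours of $T$.*

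*Proof.* Root $T$ at $v_1[1]$. Consider the first iteration in which a candidate $c$ is not joined to its parent $p$. All descendants of $c$ are below $c$ in $v_1$, so $S$ is the subtree of $c$ in $T$. Hence $p\in P$, and some other $f\in P$ was chosen.

As $P$ has two elements, no vote has its peak in $S$. Thus
$$f>_{v_i}c\ \text{ for all }i,\qquad\text{and}\qquad\prod_iR(v_i)\le1.\tag{4}$$
Now fix any triple $(c,p,f)$. The first condition in (4) has probability $(1-q)^n$. By Lemma 4,
$$\mathbb E\big[\mathbf 1\{f>_vc\}/R\big]=\mathbb E\min\{1/R,1\}=1-\tilde q.\tag{5}$$
By independence and Markov's inequality, (4) also has probability at most $(1-\tilde q)^n$. A union bound over the triples completes the proof. □

The distance $D$ could, in principle, be much larger than $\gamma$, because of votes that are common under $T'$ but rare under $T$. Lemma 3 rules this out.

**Lemma 6.** *There is an absolute constant $\kappa$ such that every neighbour satisfies*
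$$\frac1D\le\frac1\gamma\le\frac1D+\kappa.$$
*Moreover, $1/D=O(1+\min\{a,b\}/s)$.*

*Proof.* Let $\eta=\mathbb E(R-1)_+$. Then $N'/N=1-q+\eta$, so
$$q'=\frac\eta{1-q+\eta}.\tag{6}$$
Jensen's inequality gives $\tilde q\le\eta/(1+\eta)\le q'$. Thus $\gamma\le D$.

We next relate $R$ to $Z=t(p)-t(f)$. If $f>_vp$, then all of $S$ is below $p$, so $k_f$ and $k_p$ are also positions in $v$. In this case
$$R_0:=\mathbb E[e^{sZ}\mid v]=\prod_{i=k_f+1}^{k_p}\frac{m-i+1}{m-i+1-s}=\binom{m-k_f}s\Big/\binom{m-k_p}s.$$
Hence $R_0\le R\le(1+\psi)R_0$, and $\mathbb E[e^{-sZ}\mid v]\ge1/R_0\ge1/R$ by Jensen's inequality.

If the peak is in $S$, then $c>_vf$. Given any other peak, $t(c)-t(p)$ is exponential with rate $s$ and independent of $Z$, and $c>_vf$ exactly when it is less than $-Z$. Together, these observations give
$$\mathbb E\big[1-e^{-sZ_+}\big]\le\tilde q,\qquad\mathbb E\big[1-e^{-s(-Z)_+}\big]\le q.\tag{7}$$

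We may assume that $\gamma$ is below a small absolute constant, since otherwise the remaining claims are immediate. Take $L=4000\gamma/s$, so that $1-e^{-sL}\ge2000\gamma$. By (7), $\mathbb E[1-e^{-s|Z|}]\le2\gamma$, and Markov's inequality gives $\Pr(|Z|>L)\le10^{-3}$. Lemma 3 now yields
$$s/b=O(\gamma),\qquad\Pr(sZ>x)\le4e^{-x/(K_0\gamma)},$$
where $K_0=8640\cdot4000$.

The first bound gives $1/D\le1/\gamma=O(b/s)$. So $1/D=O(1+b/s)$ for every neighbour of every tree, and symmetry proves the last claim of the lemma. The first bound also gives $s\le m/3$, so $\psi\le s/(m-2s)=O(\gamma)$ by Lemma 2.

The second bound gives
$$\mathbb E(e^{sZ}-1)_+^2\le\int_0^\infty2xe^{2x}\cdot4e^{-x/(K_0\gamma)}\,dx=O(\gamma^2).$$
When $R>1$, we have $R-1\le\psi+(1+\psi)(R_0-1)$ and $(R_0-1)^2\le\mathbb E[(e^{sZ}-1)^2\mid v]$. Consequently,
$$\eta-\tilde q=\mathbb E\big[(R-1)_+^2/R\big]\le\mathbb E(R-1)_+^2=O(\gamma^2).$$
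By (6), $D\le\gamma+O(\gamma^2)$, and therefore $1/\gamma\le1/D+O(1)$. □

Combining Lemmas 5 and 6 gives our first main result.

**Theorem 7.** *For every tree $T$ and every $\delta\in(0,1)$, Algorithm 1 returns $T$ with probability at least $1-\delta$ when it is given*
$$n\ge(H(T)+\kappa)\ln\frac{m^2}\delta$$
*independent votes from $\mathcal U(T)$.*

We do not need to know $H(T)$ to benefit from this bound. Run Algorithm 1 after each new vote. Stop when it does not fail and, in every iteration, the chosen $x$ satisfies $W(x)\le(\delta/m^2)W(y)$ for all other $y\in P$.

**Corollary 8.** *This procedure returns a wrong tree with probability at most $\delta$. With probability at least $1-\delta$, it stops within $\lceil2(H(T)+\kappa)\ln\frac{m^2}\delta\rceil$ votes.*

*Proof.* For each neighbour, let $Q_n=\prod_{i\le n}\mathbf 1\{f>_{v_i}c\}/R(v_i)$. By (5), this is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever reaches $m^2/\delta$ with probability at most $\delta/m^2$. As in Lemma 5, a wrong output requires this to happen for some neighbour.

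If the procedure has not stopped after $n$ votes, consider the first iteration of the $n$-th run that is wrong or violates the stopping condition. It provides a neighbour with $Q_n>\delta/m^2$. For a fixed neighbour, this has probability at most
$$\min\{(1-q)^n,\ (m^2/\delta)(1-\tilde q)^n\}\le(m^2/\delta)e^{-n\gamma}.$$
The claim follows from Lemma 6 and a union bound. □

The corresponding lower bound uses Le Cam's two-point method.

**Theorem 9.** *Every tree $T$ has $H(T)\ge2$. If an algorithm, possibly randomised, identifies $T$ and each of its neighbours from $n$ votes with probability at least $1-\delta$, then*
$$n\ge(H(T)-1)\ln\frac1{2\delta}.$$

*Proof.* For any neighbour $T'$, there are $I^n$ profiles that are single-peaked on both trees. Each has probability at least $\max\{N,N'\}^{-n}$ under either tree. So the two error probabilities sum to at least $(1-D)^n\ge e^{-nD/(1-D)}$. Taking $D=1/H(T)$ gives the bound on $n$.

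By looking at an end of a longest path, we find in $T$ one of two configurations: two leaves $c,f$ adjacent to a vertex $p$, or a leaf $c$ adjacent to a vertex $f$ whose only other adjacent vertex is $p$. Moving $c$ between $p$ and $f$ turns each configuration into the other.

In the first, $\Pr(c>_vf)=\frac12$ by symmetry. In the second, a vote with $c>_vp$ begins with $c,f,p$ or $f,c,p$. Swapping $c$ and $p$ maps these votes injectively to single-peaked votes with $p>_vc$, so $\Pr(c>_vp)\le\frac12$. Thus $D=\frac12$ for this pair of trees. □

For $\delta\le1/m$, Theorems 7 and 9 differ by at most an absolute constant factor, whatever the tree.

### 4.2 Identification in the Worst Case

To sharpen the union bound in Lemma 5, we count the neighbours that are hard to distinguish from $T$.

**Lemma 10.** *Every neighbour satisfies $\Pr(p>_vf)\le q(b+s)/s$ and $\gamma\ge1/(m+2)$. For fixed $(c,p)$ and $y>0$, at most $8y$ choices of $f$ have $\gamma\le y/m$.*

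*Proof.* We use (1) and memorylessness. Given $Z<0$, the variable $-Z$ stochastically dominates an exponential of rate $b_d=b$. Given $Z>0$, the variable $Z$ dominates one of rate $a_1=a+s$. So (7) gives
$$\Pr(p>_vf)\le q\,\frac{b+s}s,\qquad\Pr(f>_vp)\le\tilde q\,\frac{a+2s}s.$$
Adding these inequalities yields $1\le\gamma(m+2)$.

For $l<k$, we have $w_S(k)/w_S(l)\le(m-k)/(m-l)\le1-(k-l)/m$. Hence
$$2\gamma\ge\mathbb E\big[1-\min\{R,1/R\}\big]\ge\mathbb E|k_f-k_p|/m.$$
For any $j$ distinct choices of $f$, the distances $|k_f-k_p|$ sum to at least $j^2/4$ in every vote. If all these choices have $\gamma\le y/m$, then $j^2/4\le2jy$. □

For $s=1$, let $\Pr_0$ and $r_0$ denote probability and mass for $u\sim\mathcal U(T_0)$. With $p=x_0,\dots,x_d=f$ as before, put
$$e_p=r_0(p)+\Pr\nolimits_0(p>_ux_{d-1}),\qquad e_f=r_0(f)+\Pr\nolimits_0(f>_ux_1).$$
For $d=1$, the second terms are zero.

**Lemma 11.** *Every neighbour satisfies $(a+b+s)D\ge s$. In particular, $H(T)\le m$. If $s=1$, then*
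$$(a+b+1)D\ge1+(b\,e_p+a\,e_f)/m.$$

*Proof.* Write $I=I_p+I_f$, where $I_p$ counts the common votes with $p>_vf$. Consider the votes in $U(T)$ in which $p$ and $x_{d-1}$ precede both $c$ and $f$. Once $p$ and $x_{d-1}$ have appeared, $c$ and $f$ are available, with subtree sizes $s$ and $b$. So $c$ precedes $f$ with odds $s:b$. Exactly $I_p$ of these votes have $f>_vc$. Hence $N-I\ge sI_p/b$, and symmetrically $N'-I\ge sI_f/a$. Thus
$$b(N-I)+a(N'-I)\ge sI.\tag{8}$$
Dividing by $\max\{N,N'\}$ gives $(a+b)D\ge s(1-D)$.

If $s=1$, there are $e_p|U(T_0)|$ further votes with $c>_vf$. They are obtained by placing $c$ on top of a ranking $u$ with peak $p$, or directly below $p$ in a ranking $u$ with $p>_ux_{d-1}$. By symmetry, we may therefore add $(be_p+ae_f)|U(T_0)|$ to the right side of (8). It remains to note that $\max\{N,N'\}\le m|U(T_0)|$. □

Few leaves can come close to the extreme value $D=1/m$. This is the source of the second-order term in the sample size.

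**Lemma 12.** *Let $m\ge20$ and $0<\varepsilon\le10^{-3}$. At most $300\varepsilon m$ pairs $(c,p)$ give rise to a neighbour with $D\le(1+\varepsilon)/m$.*

*Proof.* Fix such a neighbour. By Lemma 11,
$$s=1,\qquad a+b+1\ge(1-\varepsilon)m,\qquad be_p+ae_f\le\varepsilon m.$$

*Both sides are large.* Suppose that $b+1\le m/4$. Then $a>2m/3$, so the branch at $p$ containing $f$ has fewer than $m/3$ vertices. Lemma 2 gives $\Pr(p>_vf)\ge\frac12$, and Lemma 10 gives $D\ge2/m$, a contradiction. Hence $b\ge m/5$, and symmetrically $a\ge m/5$. In particular,
$$e_p+e_f\le5\varepsilon.\tag{9}$$

*The vertices $p$ and $f$ are adjacent.* Suppose that $d\ge3$, and reveal $u\sim\mathcal U(T_0)$ until $x_1$ or $x_{d-1}$ appears. If it is $x_1$, then $p$ has either appeared already or comes next with probability at least $a/m\ge\frac15$. The other case is symmetric. So $e_p+e_f\ge\frac15$, contradicting (9).

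Suppose that $d=2$. The branches of $T_0$ at $x_1$ other than $A$ and $B$ have at most $\varepsilon m$ vertices in total. By Lemma 2, their total mass is at most $r_0(x_1)$. By Lemma 1(a), $r_0(x_1)\le4r_0(p)$. Also, $r_0(A)=\Pr_0(p>_ux_1)$ and $r_0(B)=\Pr_0(f>_ux_1)$. Thus
$$1\le r_0(A)+r_0(B)+8r_0(p)\le8(e_p+e_f),$$
again contradicting (9). So $d=1$ and $a+b=m-1$.

*There are two large branches at $p$.* Since $b+1=m-a\le4m/5$, Lemma 10 gives $\Pr(f>_vp)\ge\frac16$. Every $u\in U(T_0)$ ranks all of $B$ or all of $A\setminus\{p\}$ below $p$, so it has between $m/5$ and $m$ extensions in $U(T)$. Hence $r_0(B)=\Pr_0(f>_up)\ge\frac1{30}$, and symmetrically $r_0(A)\ge\frac1{30}$. By (9), $r_0(p)\le5\varepsilon$, and so $r_0(A\setminus\{p\})\ge\frac1{60}$.

Let $z$ be the largest size of a branch at $p$ inside $A$. Apply Lemma 2 in $T_0$, first to $B$ and then to all the branches inside $A$. We obtain
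$$\frac{m-1-2b}{30}\le5\varepsilon m,\qquad\frac{m-1-2z}{60}\le5\varepsilon m.$$
Call a branch of $T$ *large* if it has at least $(m-1)/2-150\varepsilon m$ vertices, and call a vertex *central* if it has two large branches. We have shown that $c$ is a leaf adjacent to a central vertex.

*Counting the leaves.* Choose central vertices $p_1,p_2$ at maximum distance. If they are distinct, choose at each a large branch that does not contain the other. If they coincide, choose two large branches there. In both cases the two branches are disjoint, and by maximality they contain no central vertex. Each is connected and has more than one vertex, so neither contains a leaf adjacent to a central vertex. Apart from $p_1$, at most $300\varepsilon m$ vertices lie outside them. □

**Theorem 13.** *Let $\delta\in(0,1)$ and $\Lambda=\ln\frac m\delta$. There is an absolute constant $K$ such that Algorithm 1 identifies every tree on $m$ vertices with probability at least $1-\delta$ if either of the following holds:*

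*(a) $n\ge(m+2)\ln\frac{32m}\delta$;*

*(b) $m\ge20$ and $n\ge(m+2\kappa)(\Lambda-\ln\Lambda+K)$.*

*Proof.* (a) Put $g_0=1/(m+2)$. By Lemma 10, no neighbour has $\gamma<g_0$, and at most $16m^2g$ neighbours have $\gamma\le g$. By Lemma 5, the error probability is at most
$$\int_{g_0}^\infty ne^{-ng}\,16m^2g\,dg=16m^2\Big(g_0+\frac1n\Big)e^{-ng_0}\le32m\,e^{-ng_0}\le\delta.$$

(b) Let $G(\varepsilon)$ be the number of neighbours with $(m+2\kappa)\gamma\le1+\varepsilon$. For $\varepsilon>10^{-3}$, Lemma 10 gives $G(\varepsilon)\le16(1+\varepsilon)m$. For $0<\varepsilon\le10^{-3}$, each such neighbour has $1/D\ge1/\gamma-\kappa\ge m/(1+\varepsilon)$ by Lemma 6. Lemmas 10 and 12 then give $G(\varepsilon)\le9\cdot300\varepsilon m$. Hence $G(\varepsilon)\le K_1\varepsilon m$ for all $\varepsilon>0$, where $K_1\ge1$ is absolute. In particular, $G(0)=0$.

Put $\tau=n/(m+2\kappa)$. By Lemma 5, the error probability is at most
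$$e^{-\tau}\int_0^\infty\tau e^{-\tau\varepsilon}G(\varepsilon)\,d\varepsilon\le\frac{K_1m\,e^{-\tau}}\tau.$$
For $K=\ln(2K_1)$, we have $\tau\ge\Lambda-\ln\Lambda+K\ge\Lambda/2$, and the right side is at most $\delta$. □

No algorithm can improve (b) by more than $O(m)$ votes in the following range.

**Theorem 14.** *There is an absolute constant $K'$ such that the following holds for all sufficiently large $m$. Let $\delta\le\frac13$ and $\Lambda=\ln\frac m\delta\le\sqrt m$. If*
$$n\le m(\Lambda-\ln\Lambda-K'),$$
*then every algorithm errs with probability greater than $\delta$ on some caterpillar with $m$ vertices.*

*Proof.* Choose $k\in\{\lceil m/\Lambda\rceil,\lceil m/\Lambda\rceil+1\}$ so that $m-k=2h$ is even. Then $\sqrt m\le k=o(m)$. Fix a path on $2h$ candidates with middle edge $pf$. Attach each of the $k$ remaining candidates as an *extra leaf* to $p$ or to $f$. This gives a family of $2^k$ trees.

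Say that a vote *exposes* an extra leaf if it ranks the leaf above $p$ or above $f$. Let $X$ be the number of extra leaves that no sampled vote exposes.

Draw $T$ from the family with probability proportional to $|U(T)|^n$. Given the votes, $T$ is then uniform on the members of the family on which all the votes are single-peaked. There are at least $2^X$ of these, since unexposed leaves can be moved freely between $p$ and $f$. So every algorithm succeeds with probability at most
$$\mathbb E\,2^{-X}\le1-\tfrac12\Pr(X\ge1).\tag{10}$$

Now fix any tree in the family, with $k'$ extra leaves at $p$ and $k''$ at $f$. Put
$$\phi=\sum_{i=0}^{h-1}\prod_{l=1}^i\frac{h-l}{h+k+l}\ \ge1.$$
By Lemma 1(a), the two sides of the edge $pf$ have masses
$$r(p)\Big(\phi+\frac{k'}{m-1}\Big)\quad\text{and}\quad r(f)\Big(\phi+\frac{k''}{m-1}\Big),\qquad\text{where }\frac{r(p)}{r(f)}=\frac{h+k'}{h+k''}.$$
Both masses are therefore $\frac12+O(k/m)$. For $i\le h/(6k)\le k$, the $i$-th term of $\phi$ is at least $(1-3k/h)^i\ge\frac12$. Thus $\phi\ge h/(12k)$, and $r(p)$ and $r(f)$ are $O(k/m)$.

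An extra leaf $c$ at $p$ is exposed exactly when $c>_vf$. This requires the peak to be on the side of $p$. By Lemma 1,
$$\Pr(c>_vf)\le\frac{r(p)}{m-1}+\frac{\frac12+O(k/m)}{h+1}=\frac{1+O(k/m)}m.\tag{11}$$
The same bound holds for extra leaves at $f$. Since $n\le m\Lambda$ and $k\Lambda/m=O(1)$,
$$\lambda:=\mathbb EX\ge k\,e^{-n/m-O(1)}\ge\delta\,e^{K'-O(1)}.$$
Choose $K'$ so that $\lambda\ge10\delta$.

One vote cannot expose extra leaves on both sides. It exposes two given extra leaves on the same side with probability $O(m^{-2})$. Indeed, if neither is the peak, the probability is at most $2/((h+1)(h+2))$. Each is the peak with probability at most $1/(m-1)$, and the other is then exposed with probability at most $1/(h+1)$.

Hence the probability that two extra leaves both stay unexposed is at most $(1+O(m^{-2}))^n=1+o(1)$ times the product of their individual probabilities. So $\mathbb EX^2\le\lambda+(1+o(1))\lambda^2$, and for large $m$,
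$$\Pr(X\ge1)\ge\frac{\lambda^2}{\mathbb EX^2}\ge\frac1{1/(10\delta)+1.1}>2\delta.$$
This holds for every tree in the family, so (10) completes the proof. □

The threshold is sharp. If $n\le m(\ln m-\ln\ln m-y)$ with $y\to\infty$, the same construction with $\delta=\frac13$ has $\lambda\to\infty$. By Chebyshev's inequality and (10), the worst-case success probability of every algorithm then tends to zero.

The leading term is also correct when $\Lambda>\sqrt m$. Take $k\in\{\lceil\sqrt m\rceil,\lceil\sqrt m\rceil+1\}$ in the construction. Then (11) gives trees with $H(T)\ge(1-O(m^{-1/2}))m$, and Theorem 9 applies. So the optimal worst-case sample size is $(1+o(1))\,m\ln\frac m\delta$ as $m\to\infty$, uniformly over all $\delta\le\frac13$.

## 5 Examples

Sliwinski and Elkind [2019] ran experiments on stars, paths, balanced binary trees and caterpillars. We can now determine the order of $H(T)$ for trees of each kind. For the first three, we use the bound $1/D=O(1+\min\{a,b\}/s)$ from Lemma 6.

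- *Stars.* Every neighbour has $b=1$, so $H(T)=O(1)$.
- *Paths.* Every neighbour has $a=1$, so $H(T)=O(1)$.
- *Complete binary trees.* If $c$ is the parent of $p$, then $s>m/2$. If $c$ is a child of $p$, then $b\le s$ when $f$ lies in the subtree of the other child, and $a=s+1$ otherwise. So $H(T)=O(1)$.
- *Caterpillars with one leaf at each spine vertex.* Let $pf$ be a middle edge of the spine and $c$ the leaf at $p$. By Lemma 1, $q\le\frac1{m-1}+\frac1{b+1}$ and $q'\le\frac1{m-1}+\frac1{a+1}$. So $H(T)=\Theta(m)$.

For $\delta=1/m$, the first three families thus need $\Theta(\log m)$ votes, and the last needs $\Theta(m\log m)$. This agrees with the experimental finding that caterpillars are the hardest of the four. The last argument also applies to two equal stars with adjacent centres, so a tree of diameter three can already be as hard as any other, up to a constant factor.

## 6 Conclusions

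We have determined the worst-case number of votes needed to identify a tree up to an additive $O(m)$, for $\delta\le\frac13$ and $\ln\frac m\delta\le\sqrt m$. For $\delta\le1/m$, we have determined the number needed for each individual tree up to a constant factor. One polynomial-time algorithm attains both bounds. We have not optimised the constants $\kappa$ and $K$, so Theorem 13(a) is the more useful bound for small $m$.

For constant $\delta$, Theorems 7 and 9 differ by a factor of order $\log m$. Theorem 14 shows that this factor is needed in the worst case, while Kraiczy and Elkind [2022] avoid it when the tree is promised to be a path. It remains open to characterise the trees that require it.

## References

[Abrahao *et al.*, 2013] Bruno Abrahao, Flavio Chierichetti, Robert Kleinberg, and Alessandro Panconesi. Trace complexity of network inference. In *Proceedings of KDD 2013*, pages 491–499, 2013.

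[Black, 1948] Duncan Black. On the rationale of group decision-making. *Journal of Political Economy*, 56(1):23–34, 1948.

[Demange, 1982] Gabrielle Demange. Single-peaked orders on a tree. *Mathematical Social Sciences*, 3(4):389–396, 1982.

[Kraiczy and Elkind, 2022] Sonja Kraiczy and Edith Elkind. Exact learning of preference structure: Single-peaked preferences and beyond. In *Proceedings of ICML 2022*, PMLR 162, pages 11598–11612, 2022.

[Peters and Elkind, 2016] Dominik Peters and Edith Elkind. Preferences single-peaked on nice trees. In *Proceedings of AAAI 2016*, pages 594–600, 2016.

[Shah and Zaman, 2011] Devavrat Shah and Tauhid Zaman. Rumors in a network: Who's the culprit? *IEEE Transactions on Information Theory*, 57(8):5163–5181, 2011.

[Sliwinski and Elkind, 2019] Jakub Sliwinski and Edith Elkind. Preferences single-peaked on a tree: Sampling and tree recognition. In *Proceedings of IJCAI 2019*, pages 580–586, 2019.

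[Trick, 1989] Michael A. Trick. Recognizing single-peaked preferences on a tree. *Mathematical Social Sciences*, 17(3):329–334, 1989.
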